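\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\Dp}{\mathcal{D}_+}
\newcommand{\TxtEx}{\mathbf{TxtEx}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\lex}{\mathrm{lex}}

\title{Borel Complete Classes and Monotone Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

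\begin{document}
\maketitle

\begin{abstract}
We compare Borel completeness with completeness for the monotone embeddings used in learning from text. We prove in ZFC that every Borel complete class of countable structures has a Borel complete subclass in which every countable linearly ordered family of isomorphism types is realized by an elementary chain. In particular, the members of this subclass are pairwise bi-embeddable. In the other direction, we construct an analytic class that is complete for Turing computable embeddings, but into which graphs have no monotone embedding, and hence no Scott-continuous one.
\end{abstract}

\section{Introduction}

Friedman and Stanley~\cite{FS} proposed to compare classes of countable structures by Borel maps that preserve isomorphism and non-isomorphism. Their notion has two effective versions. \emph{Turing computable embeddings}~\cite{KMV} are given by Turing operators. \emph{Computable embeddings}~\cite{CCKM} are given by enumeration operators, and so they are \emph{monotone}: a larger input structure yields a larger output. Bazhenov, Fokina, Rossegger, Soskova, and Vatev~\cite{text} showed that monotone maps also govern learning from positive data. A countable class is learnable from text ($\TxtEx$-learnable) exactly when it has a Scott-continuous embedding into a certain class of equivalence structures.

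What does monotonicity cost? The two effective embeddings differ on some classes with simple isomorphism problems~\cite{CKM,BGV}, and the search for a dividing line between them is discussed in~\cite{LE}. For complete classes the evidence points the other way. The paper~\cite{text} exhibits one class that is complete both for learning from informant, under Cantor-continuous embeddings, and for learning from text, under Scott-continuous ones. Graphs, linear orders, and fields are on top for computable embeddings as well as for Borel ones~\cite{CCKM}. For arbitrary Borel complete classes, the closest earlier result we know is due to Ulrich~\cite{Ulrich}: assuming a large cardinal, every Borel complete $L_{\omega_1\omega}$-sentence has two non-isomorphic bi-embeddable countable models.

\medskip

This paper has two main results, both proved in ZFC.

The first (Theorem~\ref{th:negative}) separates the two kinds of completeness. There is a class $\K_*$ which is complete for Turing computable embeddings, but into which graphs have no monotone embedding, definable or not. Thus $\K_*$ is not complete for Scott-continuous embeddings, nor for computable embeddings relative to any oracle. The class $\K_*$ is analytic; we do not know whether there is a Borel example.

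The second (Theorem~\ref{th:positive}) shows that countable chains never detect such a failure. Every Borel complete class has a Borel complete subclass $\K'$ such that
\begin{itemize}
\item[($\dagger$)] any family of members of $\K'$ indexed by a countable linear order can be arranged, up to isomorphism, as an elementary chain.
\end{itemize}
So the full complexity of isomorphism is always present inside a single bi-embeddability class. This strengthens the conclusion of Ulrich's result from two models to a Borel complete family, and needs no large cardinal. It also implies that every $\TxtEx$-learnable class embeds Scott-continuously into every Borel complete class.

Both results rest on one construction (Theorem~\ref{th:tree}). From an arbitrary copy of a graph $\cG$, it computes a tree whose isomorphism type records exactly the least value of $\omega_1^x$ over all copies $x$ of $\cG$.

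\section{The Formal Framework}

Signatures are countable and relational, and contain $=$ and $\neq$. A \emph{class} is an isomorphism-closed collection of structures in one signature, with domains contained in $\omega$. No definability of classes is assumed. We write $\Dp(\A)$ for the positive atomic diagram of $\A$, viewed as a subset of $\omega$.

\begin{definition}
An \emph{embedding} of a class $\K_0$ into a class $\K_1$ is a map $\Gamma\colon\K_0\to\K_1$ such that $\A\cong\B$ if and only if $\Gamma(\A)\cong\Gamma(\B)$. It is
\begin{itemize}
\item \emph{Turing computable} if one Turing operator computes the diagram of $\Gamma(\A)$ from that of $\A$;
\item \emph{Scott-continuous} if $\Dp(\A)\mapsto\Dp(\Gamma(\A))$ extends to a map $F$ on $\mathcal{P}(\omega)$ with $F(X)=\bigcup\{F(D): D\subseteq X\text{ finite}\}$;
\item \emph{monotone} if $\Dp(\Gamma(\A))\subseteq\Dp(\Gamma(\B))$ whenever $\A$ is a substructure of $\B$.
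\end{itemize}
\end{definition}

Scott-continuous embeddings are monotone, and so are computable embeddings relative to any oracle. A class $\K$ is \emph{Borel complete} if there is a Borel embedding of the graphs with domain $\omega$ into $\K$. It is \emph{$tc$-complete} if every class in a computable signature has a Turing computable embedding into $\K$. Graphs are $tc$-complete~\cite{CCKM,KMV}, and their isomorphism relation is not Borel~\cite{FS}.

\medskip

For a tuple $\bar a$ in $\A$ and an ordinal $\xi$, let
\[
\tp_\xi(\A,\bar a)=\Big(\text{the atomic type of }\bar a,\ \big\langle\{\tp_\zeta(\A,\bar ac):c\in\A\}\big\rangle_{\zeta<\xi}\Big).
\]
We write $(\A,\bar a)\equiv_\xi(\B,\bar b)$ when these types are equal. This is the usual back-and-forth relation, and it implies agreement on infinitary formulas of quantifier rank at most $\xi$. A \emph{$\xi$-embedding} is a map $e\colon\A\to\B$ with $(\A,\bar a)\equiv_\xi(\B,e\bar a)$ for all $\bar a$. A countable structure is \emph{$\xi$-homogeneous} if any two of its $\equiv_\xi$-equivalent tuples are automorphic.

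For countably infinite $\A$, the bijections $g\colon\omega\to\A$ form a Polish space. Its basic open sets are $[p]=\{g: p\subset g\}$, for finite injective sequences $p$. By $\A_g$ we denote the copy of $\A$ on $\omega$ induced by $g$. We use three classical facts.

\begin{proposition}\label{pr:classical}
\leavevmode
\begin{enumerate}[(a)]
\item \textup{(Scott~\cite{Scott})} If $\A$ is $\xi$-homogeneous, $\B$ is countable, and $\A\equiv_{\xi+\omega}\B$, then $\A\cong\B$.
\item \textup{(Nadel~\cite{Nadel})} A structure with a copy hyperarithmetic in $x$ is $\omega_1^x$-homogeneous.
\item \textup{(Vaught; see \cite[Section 16.C]{Kechris})} Let $\gamma=\omega^\gamma$ be countable, and let $B$ be a set of structures on $\omega$ of Borel rank less than $\gamma$. For injective tuples $p$ of a fixed length, the statement ``$\A_g\in B$ for comeager many $g\in[p]$'' is expressed in $(\A,p)$ by one $L_{\omega_1\omega}$-formula of quantifier rank less than $\gamma$.
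\end{enumerate}
\end{proposition}

Given a binary relation $\to$, let $\rk(u)=\infty$ if an infinite $\to$-path starts at $u$, and let $\rk(u)=\sup\{\rk(v)+1:u\to v\}$ otherwise. We regard $\infty$ as larger than all ordinals. The ordinal ranks that occur form an initial segment of the ordinals. In a tree, $u\to v$ means that $v$ is a child of $u$.

We use the \emph{rank-saturated} trees of~\cite{six}. The tree $T_\xi$ consists of the finite sequences $((\xi_1,n_1),\dots,(\xi_k,n_k))$ with $\xi>\xi_1>\dots>\xi_k$ and $n_i\in\omega$. The tree $T^\theta_\infty$ is defined in the same way, with $\xi_i\in\theta\cup\{\infty\}$ and with $\infty$ allowed to repeat. Up to isomorphism, it is the only countable tree with a root of rank $\infty$ in which
\begin{itemize}
\item a node of rank $\xi<\infty$ has infinitely many children of each rank below $\xi$;
\item a node of rank $\infty$ has infinitely many children of each rank in $\theta\cup\{\infty\}$, and no others.
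\end{itemize}

\section{Computing the Admissible Ordinal of a Graph}

For a countably infinite graph $\cG$ and a real $z$, put
\[
\theta^z(\cG)=\min\{\omega_1^{x\oplus z}: x\text{ is a copy of $\cG$ with domain }\omega\}.
\]
Harrison's construction~\cite{Harrison} turns a real $x$ into a structure whose isomorphism type depends only on $\omega_1^x$. This ordinal varies among the copies of one graph. We show that its minimum can be recovered from any of them.

\begin{theorem}\label{th:tree}
There is a Turing operator which, given a real $z$ and a graph $\cG$ with domain $\omega$, outputs a copy of $T_\infty^{\theta}$ for $\theta=\theta^z(\cG)$.
\end{theorem}

For a graph $x$ on $\omega$, let $S^x\subseteq\omega^{<\omega}$ be obtained by placing all trees primitive recursive in $x\oplus z$ below a common root. This tree is uniformly computable in $x\oplus z$, its root has rank $\infty$, and its ordinal ranks are exactly the ordinals below $\omega_1^{x\oplus z}$. For a bijection $g\colon\omega\to\cG$ and $w\in S^{\cG_g}$, let $r_g(w)$ be the rank of $w$ in $S^{\cG_g}$.

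A \emph{position} is a pair $u=(p,w)$, where $p$ is a finite injective sequence of vertices and, for $g\in[p]$, the computation accepts $w\in S^{\cG_g}$ within $|p|$ steps, asking only about the first $|p|$ vertices of $\cG_g$. A \emph{challenge} to $u$ is a finite injective $p'\supseteq p$. An \emph{answer} to it is a position $(p'',w')$ such that $p''\supseteq p'$ and $w'$ is a child of $w$. These notions are uniformly decidable in $\cG\oplus z$.

The \emph{value} $|u|$ is the least $\xi\in\omega_1\cup\{\infty\}$ for which $\{g\in[p]:r_g(w)=\xi\}$ is nonmeager. To see that it exists, suppose the coanalytic set $\{g\in[p]:r_g(w)<\infty\}$ is nonmeager. It then has a nonmeager Borel subset. The ranks are bounded there by the boundedness theorem, so some countable $\xi$ works. Otherwise $|u|=\infty$. In both cases $r_g(w)\geq|u|$ for comeager many $g\in[p]$. Let
\[
\theta=\sup\{|u|+1: |u|<\infty\}.
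\]
This countable ordinal depends only on $z$ and the isomorphism type of $\cG$.

\begin{lemma}\label{lem:value}
\leavevmode
\begin{enumerate}[(a)]
\item If $\zeta<|u|$ or $\zeta=|u|=\infty$, then every challenge to $u$ has an answer of value at least $\zeta$.
\item If $|u|<\infty$, then some challenge to $u$ has only answers of value less than $|u|$.
\item $\theta^z(\cG)\leq\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $p'$ be a challenge to $u=(p,w)$. For comeager many $g\in[p']$, some child $w'$ of $w$ has $r_g(w')\geq\zeta$. Analytic sets have the Baire property, so one $w'$ works on a comeager subset of some $[p'']\subseteq[p']$. Lengthen $p''$ until $(p'',w')$ is a position.

(b) Choose $p'\supseteq p$ such that $r_g(w)=|u|$ for comeager many $g\in[p']$.

(c) Otherwise every tree $S^{\cG_g}$ has a node of rank $\theta$. As in (a), there is a position $(p,w)$ with $r_g(w)=\theta$ for comeager many $g\in[p]$. Its value is $\theta$, contrary to the definition of $\theta$.
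\end{proof}

The next step uses the given enumeration of $\cG$ to turn values into ranks.

\begin{lemma}\label{lem:product}
We have $\theta=\theta^z(\cG)$. Uniformly in $\cG\oplus z$ one can compute a relation $(P,\to)$ whose set of ordinal ranks is $\theta$, together with an element of rank $\infty$.
\end{lemma}
\begin{proof}
Enumerate the challenges to each position effectively. Fix a computable sequence $(i_k,m_k)_{k\in\omega}$ with $i_k\leq k$, in which every pair occurs infinitely often. Let $P$ consist of the nonempty finite sequences $s=(u_0,\dots,u_k)$ of positions. Put $s\to s^\frown u$ when $u$ answers the $m_k$-th challenge to $u_{i_k}$. Let $\mu(s)=\min_i|u_i|$.

By Lemma~\ref{lem:value}(a) and induction, $\rk(s)\geq\mu(s)$. In particular, $\rk(s)=\infty$ when $s$ consists of one position of the form $(p,\emptyset)$, and such a position can be found by search.

We show by induction on $\xi$ that $\mu(s)=\xi<\infty$ implies $\rk(s)<\omega\cdot(\xi+1)$. Choose $i$ with $|u_i|=\xi$, and a challenge to $u_i$ as in Lemma~\ref{lem:value}(b). For some $N$, this challenge is posed within $N$ steps along every path from $s$. So every $s'$ reached from $s$ in $N$ steps has $\mu(s')<\xi$, and hence $\rk(s')<\omega\cdot\xi$. Thus $\rk(s)\leq\omega\cdot\xi+N$.

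The ordinal ranks in $P$ therefore form an ordinal $\theta'$ with $\theta\leq\theta'\leq\omega\cdot\theta$. As $P$ is computable in $\cG\oplus z$, we get $\theta\leq\theta'\leq\omega_1^{\cG\oplus z}$. This holds for every copy of $\cG$, while $\theta$ does not depend on the copy. Together with Lemma~\ref{lem:value}(c), this gives $\theta=\theta^z(\cG)$. Hence $\omega\cdot\theta=\theta$, and $\theta'=\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tree}]
For nonempty finite sequences $a,b$ from $P$, put $a\Rightarrow b$ if each entry of $a$ has a $\to$-successor among the entries of $b$. Let $m(a)\in\theta\cup\{\infty\}$ be the least rank of an entry of $a$. If $a\Rightarrow b$ and $m(a)<\infty$, then $m(b)<m(a)$.

Conversely, suppose $\zeta<\min(m(a),\theta)$ or $\zeta=m(a)=\infty$. Choose a successor of rank at least $\zeta$ for each entry of $a$, and append an element of rank exactly $\zeta$ any positive number of times. This gives infinitely many $b$ with $a\Rightarrow b$ and $m(b)=\zeta$. So the tree of finite $\Rightarrow$-paths from a fixed $a$ with $m(a)=\infty$ is a copy of $T^\theta_\infty$. It is uniformly computable.
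\end{proof}

\section{A Complete Class That Is Not Monotonically Complete}

Write $\theta(\cG)$ for $\theta^\emptyset(\cG)$. Let $\K_*$ be the class of all copies of the disjoint unions
\[
\cG\sqcup T_\infty^{\theta(\cG)},\qquad \cG\text{ a countably infinite graph}.
\]
The signature has a unary predicate for the graph part, the edge relation, and the child relation. We call $\theta(\cG)$ the \emph{height} of this structure.

\begin{theorem}\label{th:negative}
The class $\K_*$ is analytic and $tc$-complete. There is no monotone embedding of the class of graphs into $\K_*$.
\end{theorem}

The proof needs two lemmas about chains.

\begin{lemma}\label{lem:bounded}
If a family of members of $\K_*$ is linearly ordered by inclusion of positive diagrams, then its heights have a countable upper bound.
\end{lemma}
\begin{proof}
Fix $a\in\omega$, and consider the members in which $a$ is a tree node. The rank of $a$ is nondecreasing along them. If it took uncountably many ordinal values, we would have a strictly increasing $\omega_1$-sequence of subsets of $\omega$, which is impossible. So only countably many ordinal ranks occur in the whole family. The height of a member is the set of ordinal ranks of its nodes.
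\end{proof}

Let $(e_k)_{k\in\omega}$ list the two-element subsets of $\omega$ without repetitions. For $X\in2^\omega$, let $\A_X$ be the graph on $\omega$ with edges $\{e_k:X(k)=1\}$.

\begin{lemma}\label{lem:lex}
There are graphs $\cG_X$, $X\in2^\omega$, such that $\cG_X\cong\cG_Y$ if and only if $\A_X\cong\A_Y$, and $\cG_X$ is an induced subgraph of $\cG_Y$ whenever $X\leq_\lex Y$.
\end{lemma}
\begin{proof}
Start with the vertex set $\omega$. For each $k$, add a vertex $v_k$ adjacent to both elements of $e_k$, and attach to $v_k$ infinitely many pendant paths of length two. For each $\sigma\in2^{k+1}$ with $\sigma(k)=1$,
\begin{itemize}
\item add a vertex $x_\sigma$ adjacent to $v_k$ if $X\res(k+1)\geq_\lex\sigma$;
\item add a vertex $y_\sigma$ adjacent to $x_\sigma$ if $X\res(k+1)>_\lex\sigma$.
\end{itemize}
Number all possible vertices once and for all. The resulting graphs $\cG_X$ increase with $X$.

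The original vertices are those of infinite degree all of whose neighbours have infinite degree. The other vertices of infinite degree are the $v_k$. Besides its infinitely many pendant paths of length two, $v_k$ has one leaf if $X(k)=1$, and none otherwise. So $\cG_X$ and $\A_X$ determine each other up to isomorphism.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:negative}]
By Theorem~\ref{th:tree}, $\cG\mapsto\cG\sqcup T^{\theta(\cG)}_\infty$ is a Turing computable embedding of the graphs with domain $\omega$. Its range meets every isomorphism type in $\K_*$, so $\K_*$ is analytic. Arbitrary graphs embed Turing computably into graphs with domain $\omega$: attach infinitely many leaves to each vertex and renumber. Hence $\K_*$ is $tc$-complete.

Suppose $\Gamma$ is a monotone embedding of graphs into $\K_*$. Put $\cM_X=\Gamma(\cG_X)$, and let $\B_X$ be the graph part of $\cM_X$. Each atomic fact holds in $\cM_X$ for a lexicographic final segment of $X$'s. Final segments are Borel, so $X\mapsto\B_X$ is a Borel map.

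By Lemma~\ref{lem:bounded}, some countable $\theta$ bounds all $\theta(\B_X)$. By Proposition~\ref{pr:classical}(b), every $\B_X$ is $\theta$-homogeneous. By Proposition~\ref{pr:classical}(a),
\[
\A_X\cong\A_Y\iff\cM_X\cong\cM_Y\iff\B_X\cong\B_Y\iff\B_X\equiv_{\theta+\omega}\B_Y .
\]
The last condition is Borel in $(X,Y)$. So graph isomorphism is Borel, a contradiction.
\end{proof}

\begin{remark}
The obstacle is not a lack of negative information. Given any text for a graph, that is, an enumeration of its positive diagram, one can compute a copy on $\omega$ of the graph obtained by subdividing each edge and attaching infinitely many leaves to each old vertex. So texts for graphs translate computably into members of $\K_*$, preserving isomorphism and non-isomorphism. The copy produced depends on the order of the text.
\end{remark}

\section{Chains in Borel Complete Classes}

\begin{theorem}\label{th:positive}
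Every Borel complete class $\K$ has a Borel complete subclass $\K'$ with the following property. For every countable linear order $Q$ and every family $(\cC_q)_{q\in Q}$ in $\K'$, there are copies $\cM_q\cong\cC_q$ such that $\cM_q$ is an elementary substructure of $\cM_{q'}$ whenever $q<q'$.
\end{theorem}

The proof occupies this section. We code graphs at a very high back-and-forth level, so that their images in $\K$ embed into certain fixed homogeneous structures. A reflection argument then embeds these fixed structures back.

A \emph{list} is a function $f$ on a countable ordinal, each value of which is a graph on $\omega$ or a blank. For an ordinal $\theta$ at least the length of $f$, define a structure $\cS(f,\theta)$ as follows. It has a set of \emph{points}, divided by an equivalence relation into countably infinite \emph{components}. A separate tree is attached to each ordered pair of distinct equivalent points, by a ternary relation linking the pair to the root. The components are:
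\begin{itemize}
\item one of \emph{level} $\xi$ for each $\xi$ such that $f(\xi)$ is a graph. Its points are the vertices of $f(\xi)$. Adjacent pairs carry $T_{\xi+1}$, and the other pairs carry $T_\xi$;
\item $\omega$ many of level $\infty$, in which all pairs carry $T^\theta_\infty$.
\end{itemize}
This definition is absolute, and it makes sense for uncountable lengths too.

As $\K$ is Borel complete, there is a Borel embedding $\Phi$ into $\K$ of all structures on $\omega$ in this signature. Fix a real $z$ coding $\Phi$ and the signature of $\K$, so that $\Phi(x)$ is hyperarithmetic in $x\oplus z$. For countable $\theta$, let $\cU(f,\theta)$ be the value of $\Phi$ at a copy of $\cS(f,\theta)$. Call a countable ordinal $\gamma$ \emph{closed} if $\gamma=\omega^\gamma$ and $\gamma$ exceeds the Borel rank of $\Phi$.

\begin{lemma}\label{lem:transfer}
Let $\gamma\leq\theta<\omega_1$, with $\gamma$ closed. Every tuple of $\cU(f,\theta)$ is $\equiv_\gamma$-equivalent to a tuple of $\cU(f\res\gamma,\gamma)$.
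\end{lemma}
\begin{proof}
We first prove this for $\cS=\cS(f,\theta)$ and $\cS'=\cS(f\res\gamma,\gamma)$. They share their components of level below $\gamma$. Consider isomorphisms between finite substructures that contain the parent of each of their non-root nodes and the two points of each of their roots. For $\xi\leq\gamma$, call such a map \emph{$\xi$-good} if
\begin{itemize}
\item corresponding points are the same point of a component of level below $\omega\cdot\xi$, or both lie in components of level at least $\omega\cdot\xi$;
\item corresponding nodes have equal ranks, or both have rank at least $\omega\cdot\xi$.
\end{itemize}

Let $\zeta<\xi$. A $\xi$-good map extends to a $\zeta$-good map covering any given element on either side. Indeed, we must add at most two points and a finite path in one tree. A new point of level below $\omega\cdot\xi$ is matched with itself. Any other new point is matched with a new point of the corresponding component, or of an unused component of level $\infty$ if there is none yet. Roots follow their pairs of points. Finally, consider a path of $k$ new nodes below a matched node. If that node has rank below $\omega\cdot\xi$, copy the ranks exactly. Otherwise, match the new nodes of rank at least $\omega\cdot\zeta$ with new nodes of ranks $\omega\cdot\zeta+k,\ \omega\cdot\zeta+(k-1),\dots$, and copy the remaining ranks. These ranks are available, since they are below $\omega\cdot\xi\leq\gamma$.

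By induction, $\xi$-good maps preserve $\equiv_\xi$. Every finite subset of $\cS$ lies in the domain of a $\gamma$-good map into $\cS'$: replace all levels and ranks that are at least $\gamma$ by $\infty$. This proves the claim for $\cS$ and $\cS'$.

Now let $\bar b$ be a tuple of $\cU=\cU(f,\theta)$. By the Baire category theorem, there are $p$ and $\bar n$ such that $(\Phi(\cS_g),\bar n)\equiv_\gamma(\cU,\bar b)$ for comeager many $g\in[p]$. Choose $p'$ with $(\cS',p')\equiv_\gamma(\cS,p)$. For each $\xi<\gamma$, the set
\[
B_\xi=\{x:(\Phi(x),\bar n)\equiv_\xi(\cU,\bar b)\}
\]
has Borel rank below $\gamma$. By Proposition~\ref{pr:classical}(c), $\cS'_g\in B_\xi$ for comeager many $g\in[p']$. One $g$ works for all $\xi<\gamma$, and then $(\Phi(\cS'_g),\bar n)\equiv_\gamma(\cU,\bar b)$.
\end{proof}

\begin{lemma}\label{lem:forth}
Let $\B$ be $\gamma$-homogeneous, and let every tuple of a countable structure $\A$ be $\equiv_\gamma$-equivalent to a tuple of $\B$. If $(\A,\bar a)\equiv_\gamma(\B,\bar b)$, then for every $c$ there is $d$ with $(\A,\bar ac)\equiv_\gamma(\B,\bar bd)$. In particular, $\A$ has a $\gamma$-embedding into $\B$.
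\end{lemma}
\begin{proof}
Match $\bar ac$ with some $\bar b'd'$, and move $\bar b'$ to $\bar b$ by an automorphism. For the last claim, start with the empty tuples and run through the elements of $\A$.
\end{proof}

The next lemma supplies embeddings in the opposite direction. Its proof uses the potential canonical Scott sentences of Ulrich, Rast, and Laskowski~\cite{URL}, in the form of trees, and an elementary extension with no least new ordinal, as in~\cite{Hutchinson}.

\begin{lemma}\label{lem:reflect}
Every list has a proper extension $f$, of closed length $\alpha$, such that:
\begin{enumerate}[(a)]
\item $\cU(f,\alpha)$ is $\alpha$-homogeneous;
\item every list $f'\supseteq f$ extends to a list $f''$, of some length $\beta$, such that $\cU(f,\alpha)$ has an $\alpha$-embedding into $\cU(f'',\beta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi$ be a sufficiently large regular cardinal. Take a countable $N\prec H(\chi)$ containing $z$ and the given list, and let $\bar N$ be its transitive collapse. The ordinal $\alpha=N\cap\omega_1$ is closed and is a limit of closed ordinals. Lists ordered by extension form a countably closed forcing. Let $f$ be the union of an $\bar N$-generic filter for this forcing that contains the given list, and put $W=\bar N[f]$. Then $W$ is a countable transitive model of ZFC without Power Set, and $f$ has length $\alpha=\omega_1^W$.

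\smallskip
(a) Take a $W$-generic filter on the subsets of $\alpha$ that are uncountable in $W$, ordered by inclusion. It is an ultrafilter on $\mathcal{P}(\alpha)\cap W$. Let $W^*$ be the ultrapower of $W$ formed with functions in $W$. By genericity, any such function whose range is countable in $W$ is constant on a set in the filter. So $W^*$ is an $\omega$-model, and $\alpha$ is an initial segment of its ordinals. The identity function represents a countable ordinal $\delta$ of $W^*$ above this segment.

There is no least ordinal above the segment. To see this, let $h\colon\alpha\to\alpha$ be in $W$. Every condition has an extension $Y$ on which either $h$ is constant, or
\[
h(\xi)>h'(\xi):=\sup\{h(\eta):\eta\in Y\cap\xi\}\quad\text{for all }\xi\in Y.
\]
Some such $Y$ is in the filter. In the second case, $h'$ represents a smaller ordinal than $h$, and this ordinal is still above the segment. Thus the well-founded part of the ordinals of $W^*$ is exactly $\alpha$.

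Let $f^*$ be the image of $f$ in $W^*$, and let $x\in W^*$ be a copy on $\omega$ of what $W^*$ takes to be $\cS(f^*\res\delta,\delta)$. For $\xi<\alpha$ we have $f^*(\xi)=f(\xi)$. Seen from outside, all trees in the components of nonstandard level or level $\infty$ are copies of $T^\alpha_\infty$. Hence $x\cong\cS(f,\alpha)$. Every well-order computable in $x\oplus z$ belongs to $W^*$ and is isomorphic to one of its ordinals, so $\omega_1^{x\oplus z}\leq\alpha$. Now apply Proposition~\ref{pr:classical}(b) to $\Phi(x)$.

\smallskip
(b) Choose a countable $N'\prec H(\chi)$ with $N\subseteq N'$ and $f'\in N'$. Let $f''\supseteq f'$ be generic over $\bar N'$. Its length is $\beta=N'\cap\omega_1$. The inclusion $N\subseteq N'$ induces an elementary map $\bar N\to\bar N'$ which fixes every list in $\bar N$. Since $f\subseteq f''$, it sends the first generic filter into the second. So it lifts to an elementary map
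\[
j\colon W\to\bar N'[f''],\qquad j(f)=f'',\quad j(\alpha)=\beta.
\]
The map $j$ fixes every set that is hereditarily countable in $W$.

For a countable structure $\cM$, let $\rho$ be least such that $\equiv_\rho$ and $\equiv_{\rho+1}$ agree on its tuples. Then $\cM$ is $\rho$-homogeneous. Put $o(\bar a)=\langle\tp_\rho(\cM,\bar a\res k)\rangle_{k\leq|\bar a|}$, and let $O(\cM)$ be the tree of all these sequences. It depends only on the isomorphism type of $\cM$, and its definition is absolute. The children of $o(\bar a)$ are exactly the nodes $o(\bar ac)$. Hence, for every $\xi$, the type $\tp_\xi(\cM,\bar a)$ is computed from $O(\cM)$ and $o(\bar a)$ by an absolute recursion.

Write $\cU=\cU(f,\alpha)$ and $\cU''=\cU(f'',\beta)$. For every $W$-generic bijection $g\colon\omega\to\cS(f,\alpha)$, the model $W[g]$ computes $O(\Phi(\cS(f,\alpha)_g))$, and the result is always $O(\cU)$. Two mutually generic extensions intersect in $W$, so $O(\cU)\in W$. Moreover, the empty condition forces that this set is the result. By elementarity, $j(O(\cU))=O(\cU'')$.

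Enumerate $\cU$ as $a_0,a_1,\dots$. As $j$ maps children to children, we can successively choose $b_0,b_1,\dots$ in $\cU''$ with $o(b_0,\dots,b_k)=j(o(a_0,\dots,a_k))$. For $\xi<\alpha$ it follows that
\[
\tp_\xi(\cU'',b_0,\dots,b_k)=j(\tau),\quad\text{where }\tau=\tp_\xi(\cU,a_0,\dots,a_k).
\]
Choose a closed $\gamma$ with $\xi<\gamma<\alpha$. By Lemma~\ref{lem:transfer}, $\tau$ is realized in $\cU(f\res\gamma,\gamma)$, which has a copy in $W$ with domain contained in $\omega$. So $\tau$ is hereditarily countable in $W$, and $j(\tau)=\tau$. Since $\alpha$ is a limit ordinal, $a_k\mapsto b_k$ is an $\alpha$-embedding.
\end{proof}

\begin{lemma}\label{lem:subclass}
There are a Borel complete class $\K'\subseteq\K$, closed ordinals $\alpha_0<\alpha_1<\cdots$, and $\alpha_n$-homogeneous structures $\cU_n$ such that, for all $\cC\in\K'$ and all $n$:
\begin{enumerate}[(a)]
\item every tuple of $\cC$ is $\equiv_{\alpha_n}$-equivalent to a tuple of $\cU_n$;
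\item $\cU_n$ has an $\alpha_n$-embedding into $\cC$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:reflect} repeatedly to get lists $f_0\subset f_1\subset\cdots$ of lengths $\alpha_0<\alpha_1<\cdots$. Put $\cU_n=\cU(f_n,\alpha_n)$, $f=\bigcup_nf_n$, and $\alpha=\sup_n\alpha_n$. Fix a real $y$ that computes $z$, copies of $T_\alpha$ and $T_{\alpha+1}$, and a copy of the union of the components given by $f$, with their trees. For a graph $\cG$ on $\omega$, define
\[
\Psi(\cG)=\cS\big(f^\frown\cG,\ \theta^y(\cG)\big).
\]
Here $\theta^y(\cG)$ is a closed ordinal above $\alpha$. By Theorem~\ref{th:tree}, a copy of $\Psi(\cG)$ on $\omega$ is uniformly computable from $\cG\oplus y$, and isomorphic graphs give isomorphic structures. The graph $\cG$ is recovered from the only component whose roots have ranks in $\{\alpha,\alpha+1\}$. So $\Phi\circ\Psi$ is a Borel embedding. Let $\K'$ be the closure of its range under isomorphism.

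Let $\cC=\Phi(\Psi(\cG))$ and $\theta=\theta^y(\cG)$. Part (a) is Lemma~\ref{lem:transfer} with $\gamma=\alpha_n$.

For (b), note that $\cG$ has a copy $x$ with $\omega_1^{x\oplus y}=\theta$. So $\cC$ is $\theta$-homogeneous by Proposition~\ref{pr:classical}(b). Extend $f^\frown\cG$ by blanks to a list $f'$ of length $\theta$. Then $\cC\cong\cU(f',\theta)$. Lemma~\ref{lem:reflect}(b) for $f_n$ gives $f''\supseteq f'$ and an $\alpha_n$-embedding of $\cU_n$ into $\cU(f'',\beta)$. Lemmas~\ref{lem:transfer} and~\ref{lem:forth}, with $\gamma=\theta$, give a $\theta$-embedding of $\cU(f'',\beta)$ into $\cC$. Compose the two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:positive}]
Take $\K'$ from Lemma~\ref{lem:subclass}. It suffices to treat the order
\[
Q_0=\{w1: w\in\{0,2\}^{<\omega}\},\quad\text{ordered lexicographically},
\]
since it is dense and so contains every countable linear order. View $Q_0$ as a binary tree, in which $q=w1$ has depth $n(q)=|w|$ and children $w01$ and $w21$. Let $\cV_q\subseteq\cC_q$ be the image of an $\alpha_{n(q)}$-embedding of $\cU_{n(q)}$. By Lemmas~\ref{lem:forth} and~\ref{lem:subclass}, for all $\cC\in\K'$ we have $\cC\equiv_{\alpha_{n(q)}}\cC_q$, and
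\begin{itemize}
\item[($*$)] if $(\cC,\bar a)\equiv_{\alpha_{n(q)}}(\cC_q,\bar b)$ with $\bar b$ in $\cV_q$, then for each $c\in\cC$ there is $d\in\cV_q$ with $(\cC,\bar ac)\equiv_{\alpha_{n(q)}}(\cC_q,\bar bd)$.
\end{itemize}

We build the chain in stages. At each stage we have a finite set $F\subseteq Q_0$ closed under ancestors. For $q\in F$ we have a finite set $E_q$ of \emph{names} and a map $h_q\colon E_q\to\cC_q$, not necessarily injective. For consecutive $q<q'$ in $F$, with $\bar e$ listing $E_q$, we require
\[
E_q\subseteq E_{q'},\qquad h_{q'}[E_q]\subseteq\cV_{q'},\qquad(\cC_q,h_q\bar e)\equiv_{\alpha_{n(q')}}(\cC_{q'},h_{q'}\bar e).
\]
Start with the root and no names. Two operations preserve the requirements.

\emph{Naming an element $c\in\cC_q$, where $q\in F$.} Add a new name $e$ to $E_{q'}$ for all $q'\geq q$ in $F$, and put $h_q(e)=c$. Choose the values $h_{q'}(e)$ for $q'>q$ from left to right, using ($*$).

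\emph{Adding a node $q$ whose parent is in $F$.} Let $q^-$ and $q^+$ be its left and right neighbours in $F$, where they exist. Put $E_q=E_{q^-}$, or $E_q=\emptyset$ if there is no $q^-$. By ($*$), choose $h_q\colon E_q\to\cV_q$ meeting the requirement for $q^-<q$. The node $q^+$ is an ancestor of $q$, so $\alpha_{n(q^+)}<\alpha_{n(q)}$. The requirement for $q<q^+$ therefore follows from the old one for $q^-<q^+$. If there is no $q^-$, it concerns only empty tuples and holds automatically.

In $\omega$ stages, add every node and name every element. For $q<q'$, the rule $h_q(e)\mapsto h_{q'}(e)$ preserves $\equiv_{\alpha_0}$. So it is a well-defined elementary embedding of $\cC_q$ into $\cC_{q'}$. These embeddings commute. Their direct limit is countable, and we may take its domain inside $\omega$. Let $\cM_q$ be the image of $\cC_q$ in it.
\end{proof}

\section{Applications}

Applying Theorem~\ref{th:positive} to two-element orders gives the following.

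\begin{corollary}\label{cor:biemb}
A class is Borel complete if and only if it has a Borel complete subclass whose members are pairwise elementarily bi-embeddable.
\end{corollary}

For example, a class cannot be Borel complete if each of its bi-embeddability classes contains only countably many isomorphism types.

Corollary~\ref{cor:biemb} is not an instance of a general pigeonhole principle. The computable, isomorphism-invariant map $\cG\mapsto T_\infty^{\theta(\cG)}$ takes only $\aleph_1$ values up to isomorphism. Yet no set of graphs on which $\theta(\cG)$ is bounded is Borel complete, by Proposition~\ref{pr:classical}(a,b). For the same reason, every Borel complete subclass of $\K_*$ has unbounded heights. So, by Lemma~\ref{lem:bounded}, Theorem~\ref{th:positive} fails for $\K_*$ and every uncountable order $Q$, as long as domains are subsets of $\omega$.

\medskip

We return to learning. Following~\cite{text}, a class with countably many isomorphism types $\B_i$ is \emph{$\TxtEx$-learnable} if some function $M$, defined on finite sequences of atomic facts, converges to $i$ along every text for every copy of $\B_i$. The link between dense chains and hardness for learning goes back to Jain, Kinber, and Wiehagen~\cite{JKW}, who found it for languages.

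\begin{corollary}
Let $\K$ be Borel complete, and let $\K'$ be as in Theorem~\ref{th:positive}. For every $\TxtEx$-learnable class with isomorphism types $\B_i$, and any pairwise non-isomorphic $\cC_i\in\K'$, there is a Scott-continuous embedding that sends the copies of $\B_i$ to copies of $\cC_i$. In particular, every $\TxtEx$-learnable class embeds Scott-continuously into every Borel complete class.
\end{corollary}
\begin{proof}
Let $M$ be a learner. List as $\sigma_0,\sigma_1,\dots$ the finite sequences of positive facts on which $M$ outputs an index $i$. For $X\subseteq\omega$, put
\begin{itemize}
\item $d_n(X)=0$ if some entry of $\sigma_n$ is not in $X$;
\item $d_n(X)=2$ if some $\tau\supseteq\sigma_n$ with all entries in $X$ has $M(\tau)\neq M(\sigma_n)$;
\item $d_n(X)=1$ otherwise.
\end{itemize}
By Theorem~\ref{th:positive}, there is a chain $(\cM_q)_{q\in Q_0}$ with $\cM_q\cong\cC_{M(\sigma_{n(q)})}$. Define
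\[
\Gamma(X)=\bigcup\big\{\Dp(\cM_q): q\leq_\lex(d_0(X),\dots,d_{n(q)}(X))\big\}.
\]
Each $d_n$ is monotone, and its value at $X$ is attained at a finite subset of $X$. So $\Gamma$ is Scott-continuous.

Let $X=\Dp(\A)$ with $\A\cong\B_i$. Some $n$ has $d_n(X)=1$, since otherwise we could build a text for $\A$ on which $M$ changes its mind infinitely often. For the least such $n$ we have $M(\sigma_n)=i$, because $\sigma_n$ extends to a text for $\A$. Put $q=(d_0(X),\dots,d_n(X))\in Q_0$. No element of $Q_0$ is a proper prefix of another, so the union defining $\Gamma(X)$ runs exactly over the elements up to $q$. Thus $\Gamma(X)=\Dp(\cM_q)$, and $\cM_q\cong\cC_i$.
\end{proof}

\section{Further Discussion}

Theorem~\ref{th:positive} holds for all classes, including the models of a first-order theory or of an $L_{\omega_1\omega}$-sentence. In Theorem~\ref{th:negative}, however, membership in $\K_*$ requires the height of the tree to match the graph, and this condition is only analytic. We leave open whether an axiomatizable class can behave in the same way.

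\begin{question}
Is there a Borel complete $L_{\omega_1\omega}$-sentence into whose countable models graphs have no Scott-continuous embedding?
\end{question}

\begin{thebibliography}{99}
\bibitem{text} N.~Bazhenov, E.~Fokina, D.~Rossegger, A.~Soskova, S.~Vatev. Learning families of algebraic structures from text. arXiv:2402.05744.
\bibitem{LE} N.~Bazhenov, E.~Fokina, D.~Rossegger, A.~Soskova, S.~Vatev. A Lopez-Escobar theorem for continuous domains. arXiv:2301.09940.
\bibitem{BGV} N.~Bazhenov, H.~Ganchev, S.~Vatev. Computable embeddings for pairs of linear orders. arXiv:1901.01933.
\bibitem{CCKM} W.~Calvert, D.~Cummins, J.~F.~Knight, S.~Miller. Comparing classes of finite structures. \emph{Algebra and Logic} 43 (2004).
\bibitem{CKM} J.~Chisholm, J.~F.~Knight, S.~Miller. Computable embeddings and strongly minimal theories. \emph{J. Symbolic Logic} 72 (2007).
\bibitem{six} E.~Fokina, S.-D.~Friedman, V.~Harizanov, J.~F.~Knight, C.~McCoy, A.~Montalb\'an. Isomorphism relations on computable structures. \emph{J. Symbolic Logic} 77 (2012).
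\bibitem{FS} H.~Friedman, L.~Stanley. A Borel reducibility theory for classes of countable structures. \emph{J. Symbolic Logic} 54 (1989).
\bibitem{Harrison} J.~Harrison. Recursive pseudo-well-orderings. \emph{Trans. Amer. Math. Soc.} 131 (1968).
\bibitem{Hutchinson} J.~E.~Hutchinson. Elementary extensions of countable models of set theory. \emph{J. Symbolic Logic} 41 (1976).
\bibitem{JKW} S.~Jain, E.~Kinber, R.~Wiehagen. Language learning from texts: degrees of intrinsic complexity and their characterizations. \emph{J. Comput. System Sci.} 63 (2001).
\bibitem{Kechris} A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{KMV} J.~F.~Knight, S.~Miller, M.~Vanden Boom. Turing computable embeddings. \emph{J. Symbolic Logic} 72 (2007).
\bibitem{Nadel} M.~Nadel. Scott sentences and admissible sets. \emph{Ann. Math. Logic} 7 (1974).
\bibitem{Scott} D.~Scott. Logic with denumerably long formulas and finite strings of quantifiers. In \emph{The Theory of Models}. North-Holland, 1965.
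\bibitem{Ulrich} D.~Ulrich. Borel complexity and the Schr\"oder--Bernstein property. arXiv:1810.00493.
\bibitem{URL} D.~Ulrich, R.~Rast, M.~C.~Laskowski. Borel complexity and potential canonical Scott sentences. arXiv:1510.05679.
\end{thebibliography}

\end{document}
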